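# A Sharp Lower Bound on the Number of Binary Variables in Convex Formulations of Drift Counteraction Optimal Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Drift counteraction optimal control (DCOC) keeps a system inside a prescribed set for as long as possible. For a given initial state, and under regularity assumptions, the binary variables of its mixed-integer formulation can be replaced by exponentially weighted slacks. We ask how many binary variables are needed if every minimizer of one formulation is to be optimal, for every initial state in a compact convex set. Formulations may have any continuous cost and any bounded auxiliary variables, but their constraints must be jointly convex in the initial state and the continuous variables. For linear systems with drift and smooth convex constraints, the worst-case answer at horizon $N$ is exactly $\lfloor\log_2N\rfloor$. With $n_\delta$ binary variables, the smallest worst-case loss in time-before-exit is exactly $\lfloor N/2^{n_\delta+1}\rfloor$ steps. One plant with seven states and one input gives all the lower bounds, and they persist under receding-horizon implementation. If all constraint functions are convex and globally real analytic, an exact formulation without binary variables exists.**

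## I. Introduction

A system with limited actuation or fuel may be unable to remain in its operating region. Drift counteraction optimal control (DCOC) then seeks inputs that postpone the exit as long as possible. Extending the life of a satellite is a typical application [1].

Over a horizon of $N$ steps, DCOC can be written as a mixed-integer program (MIP) with $N+1$ binary variables [2]. Tang, Li, Kolmanovsky and Zidek [3], [4] replaced these variables by continuous slacks with weights $\theta^{N-k}$, adapting a technique from minimum-time control [5]. For a given initial state, and under two regularity assumptions, they proved that every global minimizer maximizes the time-before-exit once $\theta$ is large enough. For linear dynamics and convex constraints, their problem is a convex program.

The threshold for $\theta$ in [3], [4] depends on the initial state. A controller, however, solves the same problem from many initial states, which is the setting of the model predictive extension proposed in [3]. The MIP is correct for all states in a compact set at once. For prioritized linear constraints, weights that serve a whole set of states can also be designed [6]. One may therefore hope that better weights, nonlinear penalties or extra continuous variables would remove the binary variables from every convex DCOC problem.

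In this paper, we show that this is impossible, and we find the exact number of binary variables that must remain. We consider all formulations with bounded variables, a continuous cost, and constraints that are jointly convex in the initial state and the continuous variables. For one fixed linear plant with smooth convex constraints, any such formulation needs $\lfloor\log_2N\rfloor$ binary variables if all its minimizers are to be optimal on a certain compact set of initial states. That many suffice for every linear plant with convex constraints. We obtain an equally sharp count for every approximate guarantee. In particular, without binary variables, the best worst-case ratio between optimal and achieved exit times is $\sqrt{N+1}$, up to an additive 1. Exponential weighting has ratio at least $N$ on our plant, for every $\theta$.

The closest lower bounds that we know concern mixed-integer convex representations of a *set*, notably the midpoint lemma of Lubin, Vielma and Zadik [7]. They do not apply directly, because we prescribe neither the feasible set nor which optimal control is returned. Indeed, we show that polyhedral and ellipsoidal constraints need no binary variables. Our argument uses the classical fact that slices of a convex set can vary discontinuously [8], and counting discrete choices through discontinuities goes back at least to Smale [9]. The upper bounds use logarithmic encodings of disjunctions [10] and a lifting due to Baes, Diehl and Necoara [11].

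Section II defines the formulations. Section III proves the bounds and treats analytic constraints. Section IV compares exponential weighting with the best possible formulations, and Section V concludes.

## II. Drift Counteraction Optimal Control

We consider linear dynamics with a constant drift $e$,

$$x_{k+1}=Ax_k+Bu_k+e,\qquad u_k\in U,\tag{1}$$

and a prescribed set $X=\{x\in\mathbb R^{n_x}:H(x)\le h\}$. The set $U\subset\mathbb R^{n_u}$ is nonempty, compact and convex, and the components of $H$ are convex and $C^2$. We call these data a *convex plant*.

Fix $N\ge1$. For $x_0\in X$ and $u=(u_0,\dots,u_{N-1})\in U^N$, the time-before-exit and its maximum are

$$\kappa(x_0,u)=\max\{k\le N:x_0,\dots,x_k\in X\},\qquad \kappa^*(x_0)=\max_{u\in U^N}\kappa(x_0,u).\tag{2}$$

Throughout, $x_k$ denotes the affine function of $(x_0,u)$ defined by (1). The problem proposed in [3] is

$$\min_{u\in U^N,\ \varepsilon}\ \sum_{k=0}^N\theta^{N-k}\varepsilon_k\quad\text{subject to}\quad 0\le\varepsilon_0\le\dots\le\varepsilon_N,\quad H(x_k)\le h+\mathbf 1M\varepsilon_k,\tag{3}$$

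with $\theta>1$ and $M>0$.

Let $X_0\subset X$ be a nonempty compact convex set of initial states.

*Definition 1:* A *formulation with $m$ pieces* consists of compact convex sets $Z_1,\dots,Z_m\subset X_0\times U^N\times\mathbb R^{n_w}$ and continuous functions $J_i:Z_i\to\mathbb R$ such that the problem

$$V(x_0)=\min_{i,u,w}\ \{J_i(x_0,u,w):(x_0,u,w)\in Z_i\}\tag{4}$$

is feasible for every $x_0\in X_0$. A formulation *with $n_\delta$ binary variables* has one piece, possibly empty, for each of the $2^{n_\delta}$ assignments.

The minimum in (4) is attained, by compactness. The number $n_w$ of auxiliary variables is arbitrary. The costs need not be convex, and they may depend on $x_0$.

Definition 1 includes the MIP of [2]. It also includes (3) when $M$ is large, since the bound $\varepsilon_N\le1$ then removes no minimizer. It still does so if $\theta$ is scheduled continuously in $x_0$, or if the cost is replaced by any continuous penalty.

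*Definition 2:* A *guarantee* is a map $g:\{0,\dots,N\}\to\{0,\dots,N\}$ with $g(k)\le k$. A formulation *achieves* $g$ if, for every $x_0\in X_0$, every minimizer of (4) satisfies

$$\kappa(x_0,u)\ge g(\kappa^*(x_0)).$$

It achieves $g$ *in the first input* if, for every such $x_0$ and minimizer, the inequality holds for some control sequence that starts with the same $u_0$. It is *exact* if it achieves $g(k)=k$.

The requirement on every minimizer is the one used in [3, Theorem 1]. Without it, a constant cost would be exact. Achieving $g$ in the first input is a weaker property. It is necessary for any receding-horizon controller based on (4) to meet the guarantee, whatever that controller does after its first step.

To each guarantee we associate *deadlines* $d_0<d_1<\dots<d_{\nu-1}$, defined by

$$d_0=0,\qquad d_{n+1}=\min\{k\le N:g(k)>d_n\}.\tag{5}$$

The recursion stops when the set is empty, and $\nu=\nu(g)$ is the number of deadlines. By construction,

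$$g(d_{n+1})>d_n,\qquad g(k)\le\max\{d_n:d_n\le k\}.\tag{6}$$

## III. The Number of Binary Variables in DCOC

The main result says that one convex piece can serve two deadlines, and in the worst case no more.

*Theorem 1:*

(i) For every convex plant, every $N$, every $X_0$ and every guarantee $g$, there is a formulation with $\lceil\nu(g)/2\rceil$ pieces and a linear cost that achieves $g$.

(ii) There is a convex plant with $n_x=7$, $U=[0,1]$ and $H\in C^\infty$ that has the following property. For every $N$ there is a set $X_0$ such that, for every guarantee $g$, any formulation that achieves $g$ in the first input has at least $\lceil\nu(g)/2\rceil$ pieces.

### A. A Formulation That Attains the Bound

*Proof of Theorem 1(i):* Let $m=\lceil\nu/2\rceil$ and $n_\delta=\lceil\log_2m\rceil$. If $\nu$ is odd, set $d_\nu=d_{\nu-1}$. Choose $M>0$ so that $H(x_k)\le h+\mathbf 1M$ for all $x_0\in X_0$, $u\in U^N$ and $k\le N$.

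For $\delta\in\{0,1\}^{n_\delta}$, let $j(\delta)$ be the integer with binary digits $\delta$. Let $\Delta_j(\delta)$ be the Hamming distance from $\delta$ to the digits of $j$. Both are affine in $\delta$. Consider

$$\begin{aligned}
\min_{u,\varepsilon,\eta,\delta}\quad&\eta-2j(\delta)\\
\text{subject to}\quad&u\in U^N,\quad 0\le\eta\le1,\quad j(\delta)\le m-1,\\
&0\le\varepsilon_0\le\dots\le\varepsilon_N\le1,\\
&H(x_k)\le h+\mathbf 1M\varepsilon_k,&&k=0,\dots,N,\\
&\varepsilon_{d_{2j}}\le\Delta_j(\delta),\quad \varepsilon_{d_{2j+1}}\le\eta+\Delta_j(\delta),&&j=0,\dots,m-1.
\end{aligned}\tag{7}$$

If $j(\delta)=j$, the last line reduces to $\varepsilon_{d_{2j}}=0$ and $\varepsilon_{d_{2j+1}}\le\eta$. A control $u$ is therefore feasible for this assignment exactly when $\kappa(x_0,u)\ge d_{2j}$. It is feasible with $\eta=0$ exactly when $\kappa(x_0,u)\ge d_{2j+1}$. In particular, $j=0$ is always feasible.

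The cost of assignment $j$ lies in $[-2j,1-2j]$. Hence every minimizer uses the largest $j$ with $d_{2j}\le\kappa^*(x_0)$, and it has $\eta=0$ if $d_{2j+1}\le\kappa^*(x_0)$. Its trajectory thus stays in $X$ through the largest deadline not exceeding $\kappa^*(x_0)$. By (6), it achieves $g$. ∎

### B. A Plant That Requires the Bound

Let $x=(a,b,c,r,s,y,v)$ and $U=[0,1]$. The coordinates $b$ and $c$ are constant in time, and

$$\begin{aligned}
a_{k+1}&=a_k+1,&v_{k+1}&=2v_k+u_k,\\
r_{k+1}&=r_k+s_k,&s_{k+1}&=s_k+y_k,\qquad y_{k+1}=y_k-12.
\end{aligned}\tag{8}$$

The input acts only on $v$, and the other coordinates generate the drift. By choosing $(r_0,s_0,y_0)$, we can make $r_k$ any cubic polynomial in $k$ with leading coefficient $-2$. The prescribed set is

$$X=\{x:\psi(a,v)+b^2\le r,\ \ 0\le v\le c\},\qquad \psi(a,v)=\sqrt{a^2+(1+v)^2}-(1+v).\tag{9}$$

This set is second-order cone representable. To describe it by a smooth $H$, mollify $\rho\mapsto\max\{\rho,1/2\}$ with a symmetric nonnegative kernel supported in $[-1/4,1/4]$. The result $\chi$ is convex, nondecreasing and constant near $0$, and $\chi(\rho)=\rho$ for $\rho\ge1$. Take $h=0$ and

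$$H(x)=\Big(\chi\big(\sqrt{a^2+(1+v)^2}\big)-(1+v)+b^2-r,\ \ -v,\ \ v-c\Big).$$

The components of $H$ are convex and $C^\infty$, and they define (9).

For $v\ge0$ we have $\psi(a,v)=a^2/\big(\sqrt{a^2+(1+v)^2}+1+v\big)$. Consequently,

$$0\le\psi(a,v)\le a^2/2,\quad\text{and }\psi(a,\cdot)\text{ is strictly decreasing if }a\ne0.\tag{10}$$

Thus raising $v$ eases the first constraint in (9) when $a\neq0$, and has no effect on it when $a=0$. If $v_0=0$, then for $k\ge1$,

$$2^{k-1}u_0\le v_k\le2^k-1,\tag{11}$$

with equality on the right only when $u_0=\dots=u_{k-1}=1$.

For integers $0\le p\le t\le q\le N$ and real $\beta\in[0,1]$, let $\xi(p,t,q,\beta)$ be the initial state for which

$$v_0=0,\quad b=\beta,\quad c=2^t-\tfrac12,\quad a_k=k-p,\quad r_k=\beta^2+(k-p)^2(2q+1-2k).\tag{12}$$

Along any trajectory from this state,

$$r_k-b^2-a_k^2/2\ge(k-p)^2/2\qquad\text{for }k\le q,\tag{13}$$

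$$r_k-b^2\le-1\qquad\text{for }k>q.\tag{14}$$

By (10) and (13), the zero input keeps the trajectory in $X$ through time $q$. By (14), no input does better. Hence $\xi(p,t,q,\beta)\in X$ and

$$\kappa^*\big(\xi(p,t,q,\beta)\big)=q.\tag{15}$$

We take $X_0$ to be the convex hull of all the states (12). It is a compact subset of $X$ and does not depend on $g$.

Call an initial state *$p$-critical* if

$$v_0=0,\qquad a_p\ne0,\qquad r_p-b^2=\psi(a_p,2^p-1).$$

The first lemma shows that critical states near $\xi$ require an input that is harmful at $\xi$ itself.

*Lemma 1:* Let $1\le p\le t<q\le N$ and $\xi=\xi(p,t,q,\beta)$. Then:

(a) If $u_0=1$, then $\kappa(\xi,u)\le t$.

(b) Every $p$-critical state $x$ sufficiently close to $\xi$ has $\kappa^*(x)=t$, and $\kappa(x,u)\ge p$ implies $u_0=1$.

*Proof:* By (12) and (13), there is a neighborhood of $\xi$ on which

$$2^t-1<c<2^t,\qquad r_k-b^2>a_k^2/2\quad\text{for all }k\le t,\ k\ne p.$$

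Consider any state in this neighborhood with $v_0=0$. If $u_0=1$, then (11) gives $v_{t+1}\ge2^t>c$, so the time-before-exit is at most $t$. This proves (a).

Now let $x$ be a $p$-critical state in the neighborhood, and apply $u\equiv1$. For $k\le t$ we have $0\le v_k=2^k-1<c$. The first constraint in (9) holds at the times $k\le t$, $k\ne p$, by (10), and it holds with equality at $k=p$. Hence $\kappa^*(x)\ge t$.

Conversely, suppose that $\kappa(x,u)\ge p$. Then $\psi(a_p,v_p)\le\psi(a_p,2^p-1)$. Since $a_p\ne0$, (10) gives $v_p\ge2^p-1$, and (11) forces $u_0=1$. As shown above, this implies $\kappa(x,u)\le t$. Thus $\kappa^*(x)=t$. ∎

The second lemma shows that certain triangles contain critical states arbitrarily close to a vertex.

*Lemma 2:* Let $\xi=\xi(p,t,q,\beta)$ and $\xi'=\xi(p,t,q,\beta')$ with $\beta'\ne\beta$. Let $\xi''=\xi(p'',t'',q'',\beta'')$ with $q''<p$. For every $\mu\in(0,1)$ there is $\tau\in(0,1)$ such that the state

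$$(1-\mu)\xi+\mu\big((1-\tau)\xi'+\tau\xi''\big)\tag{16}$$

is $p$-critical.

*Proof:* The quantities $a_p$, $b$ and $r_p$ are affine functions of the initial state. At (16), we have $v_0=0$ and $a_p=\mu\tau(p-p'')$. Let $G(\tau)$ be the value of $r_p-b^2-\psi(a_p,2^p-1)$ at (16). It is continuous in $\tau$.

At time $p$, the trajectories from $\xi$ and $\xi'$ have $r_p=\beta^2$ and $r_p=\beta'^2$. Therefore

$$G(0)=(1-\mu)\beta^2+\mu\beta'^2-\big((1-\mu)\beta+\mu\beta'\big)^2=\mu(1-\mu)(\beta-\beta')^2>0.$$

The trajectory from $\xi''$ has $r_p\le\beta''^2-1$, by (14). Since $\psi\ge0$ and $|\beta-\beta''|\le1$,

$$G(1)\le\mu(1-\mu)(\beta-\beta'')^2-\mu<0.$$

So $G(\tau)=0$ for some $\tau\in(0,1)$. At this $\tau$ we have $a_p\ne0$, because $p''\le q''<p$. ∎

We can now prove the lower bound. If two different groups of deadlines shared a piece, that piece would contain a triangle as in Lemma 2, and a harmful input would pass to the limit.

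*Proof of Theorem 1(ii):* Suppose that a formulation achieves $g$ in the first input. Let $m^*=\lceil\nu/2\rceil$, and define

$$\xi_0(\beta)=\xi(0,0,0,\beta),\qquad \xi_j(\beta)=\xi(d_{2j-2}+1,\,d_{2j-1},\,d_{2j},\,\beta),\quad j=1,\dots,m^*-1.$$

These states are well defined because $2(m^*-1)\le\nu-1$.

There are finitely many pieces and infinitely many values of $\beta$. Hence, for each $j$, some piece $Z_{i(j)}$ contains minimizers of (4) for two states $\xi_j(\beta_j)$ and $\xi_j(\beta_j')$ with $\beta_j\ne\beta_j'$. It suffices to show that $i(0),\dots,i(m^*-1)$ are distinct.

Assume that $i(l)=i(j)=i$ for some $l<j$. Write

$$(p,t,q)=(d_{2j-2}+1,d_{2j-1},d_{2j}),\qquad \xi=\xi_j(\beta_j),\quad\xi'=\xi_j(\beta'_j),\quad\xi''=\xi_l(\beta_l).$$

Let $z,z',z''\in Z_i$ be the corresponding minimizers, regarded as points $(x_0,u,w)$. Lemma 2 applies, since $q''=d_{2l}<p$. For each $\mu\in(0,1)$, it gives $\tau_\mu\in(0,1)$ such that

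$$z^\mu=(1-\mu)z+\mu\big((1-\tau_\mu)z'+\tau_\mu z''\big)$$

has a $p$-critical initial state $x^\mu$. By convexity, $z^\mu\in Z_i$. Moreover, $z^\mu\to z$ as $\mu\to0$, so

$$\limsup_{\mu\to0}V(x^\mu)\le\lim_{\mu\to0}J_i(z^\mu)=J_i(z)=V(\xi).\tag{17}$$

Let $\hat z^\mu$ be a minimizer of (4) for $x^\mu$. By compactness, along some sequence $\mu\to0$, these minimizers belong to a single piece $Z_{i'}$ and converge to a point $\hat z\in Z_{i'}$. The initial state of $\hat z$ is $\xi$, and (17) gives $J_{i'}(\hat z)\le V(\xi)$. Hence $\hat z$ is a minimizer for $\xi$.

For small $\mu$, Lemma 1(b) gives $\kappa^*(x^\mu)=t$. By (6), $g(t)\ge d_{2j-2}+1=p$. The first input of $\hat z^\mu$ must therefore allow the trajectory to stay in $X$ through time $p$. By Lemma 1(b), that input equals 1. The first input of $\hat z$ then equals 1 as well.

By Lemma 1(a), (6) and (15), every control sequence $u$ with this first input satisfies

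$$\kappa(\xi,u)\le d_{2j-1}<g(d_{2j})=g(\kappa^*(\xi)).$$

This contradicts the assumption that $g$ is achieved in the first input. ∎

### C. Exact, Additive and Multiplicative Guarantees

*Corollary 1:* The following hold for the plant (8)–(9) and the set $X_0$ above. The upper bounds hold for every convex plant and every $X_0$. The lower bounds hold even in the first input.

(a) The least number of binary variables in an exact formulation is $\lfloor\log_2N\rfloor$.

(b) With $n_\delta$ binary variables, the least worst-case value of $\kappa^*-\kappa$ is $\lfloor N/2^{n_\delta+1}\rfloor$.

(c) With $n_\delta$ binary variables and $L=2^{n_\delta+1}$, the least worst-case value of the exit-time ratio $(\kappa^*+1)/(\kappa+1)$ lies between $(N+1)^{1/L}-1$ and $(N+1)^{1/L}$.

*Proof:* By Theorem 1, $g$ can be achieved on this plant with $n_\delta$ binary variables exactly when $\nu(g)\le L$. The same condition is sufficient on every convex plant.

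A loss of at most $\ell$ steps corresponds to $g(k)=\max\{k-\ell,0\}$. Its deadlines are the multiples of $\ell+1$ in $[0,N]$. So $\nu\le L$ is equivalent to $N<L(\ell+1)$, that is, to $\ell\ge\lfloor N/L\rfloor$. This proves (b), and the case $\ell=0$ gives (a).

A ratio of at most $\rho\ge1$ corresponds to $g(k)=\lceil(k+1)/\rho\rceil-1$. Define $D_0=1$ and $D_{n+1}=\lfloor\rho D_n\rfloor+1$. The deadlines are the numbers $D_n-1$ that do not exceed $N$. So $\nu\le L$ is equivalent to $D_L>N+1$. Part (c) follows from $\rho^L<D_L\le(\rho+1)^L$. ∎

Theorem 1(ii) is a worst-case statement. It produces an initial state and a minimizer that miss the guarantee, with the state constraints read exactly. It does not assert failure on a set of positive measure. It is also not a bound on running time, since bisection on the exit time solves DCOC for a convex plant through $O(\log N)$ convex feasibility problems.

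### D. Analytic Constraints

The next result shows that $C^\infty$ cannot be replaced by real analytic in Theorem 1(ii). It covers polyhedra, ellipsoids and their finite intersections.

*Theorem 2:* Suppose that the components of $H$ are convex and real analytic on $\mathbb R^{n_x}$. Suppose also that $U$ is defined by finitely many inequalities with convex real analytic functions on $\mathbb R^{n_u}$. Then, for every $N$ and $X_0$, there is an exact formulation with one piece and a linear cost.

*Proof:* Let $F_k(x)=\{u\in U^N:\kappa(x,u)\ge k\}$ and $S(x)=F_{\kappa^*(x)}(x)$. Each $S(x)$ is nonempty, compact and convex. The graph of $F_k$ is defined by finitely many inequalities $\varphi(x,u)\le0$, with each $\varphi$ convex and analytic on the whole space.

We first show that $S$ is lower semicontinuous, by an argument of the kind used for analytic constraints in [8]. Let $x^n\to x$ in $X_0$ and $u\in S(x)$. We must show that $\operatorname{dist}(u,S(x^n))\to0$. By passing to subsequences, we may assume that $\kappa^*(x^n)=k$ is constant and that points $u^n\in S(x^n)$ converge to some $\bar u$. Then $\bar u\in F_k(x)$, so $\kappa^*(x)\ge k$ and $u\in F_k(x)$.

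Fix $\lambda\in(0,1)$ and a constraint $\varphi$ of $F_k$. There are two cases.

- If $\varphi(x,\bar u+\lambda(u-\bar u))<0$, then $\varphi(x^n,u^n+\lambda(u-\bar u))<0$ for large $n$.
- Otherwise, convexity forces $\varphi(x,\cdot)$ to vanish on the segment from $\bar u$ to $u$. By analyticity, it vanishes on the whole line. A finite convex function that is constant on a line is constant on every parallel line [12, Theorem 8.6]. Hence $\varphi(x^n,u^n+\lambda(u-\bar u))=\varphi(x^n,u^n)\le0$.

Thus $u^n+\lambda(u-\bar u)\in S(x^n)$ for large $n$, and

$$\limsup_n\operatorname{dist}(u,S(x^n))\le(1-\lambda)\|u-\bar u\|.$$

Letting $\lambda\to1$ proves lower semicontinuity.

Michael's theorem [13] states that a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. Let $\sigma$ be such a selection of $S$. Following [11], set

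$$Z_1=\operatorname{conv}\{(x,\sigma(x),\|x\|_2^2):x\in X_0\},\qquad J_1(x_0,u,w)=w.$$

The set $Z_1$ is compact and convex. By strict convexity of $\|\cdot\|_2^2$, the unique minimizer for $x_0$ is $(x_0,\sigma(x_0),\|x_0\|_2^2)$. ∎

This formulation has an optimal policy built into it, so it is not an algorithm. It does show how much Definition 1 permits, and Theorem 1(ii) holds despite this freedom.

## IV. Examples

### A. Exponential Weighting on the Plant (8)–(9)

For problem (3), the failure is more severe than Corollary 1 requires. It affects every minimizer, on an open set of initial states.

*Proposition 1:* For the plant (8)–(9) and any $N\ge2$, $\theta>1$ and $M>0$, there is a nonempty open subset of $X$ on which $\kappa^*=N-1$, while every minimizer of (3) has $\kappa=0$.

*Proof:* Let $\xi=\xi(1,N-1,N,0)$. Consider the open set $O$ of initial states with

$$v_0>0,\qquad a_1\ne0,\qquad\psi(a_1,1)<r_1-b^2<\psi(a_1,1-2^{-N-1}).$$

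The quantities $v_0$, $a_1$ and $r_1$ can be varied independently, so $\xi$ lies in the closure of $O$ by (10). Take $x\in O$ sufficiently close to $\xi$.

Apply $u=(1,0,\dots,0)$. Then $v_1>1$, so the first constraint in (9) holds at time 1. It holds at all other times $k\le N-1$ by (13) and continuity. For these times and time 1, we also have $0<v_k\le2^{N-1}v_0+2^{N-2}<c$. Hence $x\in X$ and $\kappa^*(x)\ge N-1$.

Any input with $x_1\in X$ has $v_1>1-2^{-N-1}$, by (10). It then has $v_N\ge2^{N-1}v_1>2^{N-1}-1/4$. Since $c$ is close to $2^{N-1}-1/2$, this gives $v_N-c>1/8$. Thus $\kappa^*(x)=N-1$, and every such input costs more than $1/(8M)$ in (3).

From $\xi$, the zero input stays in $X$ through time $N$. Its cost from $x$ therefore tends to zero as $x\to\xi$. So, for $x\in O$ close enough to $\xi$, no minimizer has $x_1\in X$. ∎

The open set depends on $\theta$. Proposition 1 is therefore consistent with [3, Theorem 1], which fixes the initial state before choosing $\theta$.

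### B. Comparison of Worst-Case Losses

Table I lists worst-case losses over all convex plants for $N=60$, the horizon of the second airship example in [3]. The entries come from Corollary 1, Proposition 1 and the exactness of the MIP.

| Formulation | Binary variables | Worst-case $\kappa^*-\kappa$ |
|---|---|---|
| Exponential weighting (3), any fixed $\theta$ | 0 | at least 59 |
| Problem (7) | 0 | 30 |
| Problem (7) | 1 | 15 |
| Problem (7) | 2 | 7 |
| Problem (7) | 3 | 3 |
| Problem (7) | 4 | 1 |
| Problem (7) | 5 | 0 |
| MIP of [2] | 61 | 0 |

TABLE I: Worst-case losses for $N=60$. The rows for (7) are optimal among all formulations in Definition 1 with that number of binary variables.

Without binary variables, (7) simply minimizes the largest constraint violation up to one deadline. A deadline near $N/2$ is optimal for the additive loss. A deadline near $\sqrt N$ gives the exit-time ratio $\sqrt{N+1}$ of Corollary 1(c).

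## V. Conclusions

The binary variables of DCOC can be removed for a given regular initial state [3]. They cannot in general be removed for a compact set of initial states, even for a linear plant with smooth convex constraints. Among formulations with bounded variables, jointly convex constraints and continuous costs, exactly $\lfloor\log_2N\rfloor$ binary variables are needed in the worst case. Each one that is omitted doubles the unavoidable loss, up to rounding, and receding-horizon implementation does not recover that loss.

Globally analytic convex constraints admit exact formulations without binary variables, but our construction of them is not explicit. Whether tractable ones exist for ellipsoidal constraints is left open.
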